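# Random Coefficients and the $T^{-1/4}$ Barrier in BLP Models with High-Dimensional Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal estimators of the Berry, Levinsohn and Pakes (1995) model with high-dimensional controls require the nuisance functions to be learned faster than $T^{-1/4}$, where $T$ is the number of markets. This paper asks whether the random-coefficient parameters need that accuracy. They do not when the cost shocks of the $J$ products are independent given the controls. First, we compute the cross-product interactions of the share inversion at zero prices. The formula shows that, at almost every parameter value, a normal price coefficient has a dispersion that is $\sqrt T$-estimable from nuisance errors of order $T^{-1/(2J+2)}$. For a lognormal coefficient, errors of order $T^{-1/(2J)}$ suffice for both parameters. Second, we prove matching minimax lower bounds, and show that the mean of a normal coefficient still requires $T^{-1/4}$. With LASSO learners, the sparsity requirement for the dispersion weakens from $d_0\log d_x=o(T^{1/2})$ to $d_0\log d_x=o(T^{J/(J+1)})$.

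## 1 Introduction

Demand studies based on Berry, Levinsohn and Pakes (1995), henceforth BLP, often have more candidate controls than can be estimated without regularization. H. Jin (2026) supplies an inference theory for this case. His moment function has two nuisance inputs: the contribution $f_u$ of the controls to mean utility, and the regression $f_z$ of the instruments on the controls. If these are learned with errors $\rho_u$ and $\rho_z$, the bias is of order $\rho_u\rho_z$. Both errors are therefore assumed to be $o(T^{-1/4})$, as in the partially linear model (Chernozhukov et al., 2018).

In that theory the random coefficient is an obstacle. Mean utility can be recovered from shares only at the true taste distribution, and a nonconvex penalized step is needed to get back to the partially linear rate. We ask a question that this leaves open. *Are the random-coefficient parameters as sensitive to high-dimensional controls as the linear price coefficient?*

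We show that they are far less sensitive when each of the $J$ products has its own cost shock and the shocks are independent given the controls. Table 1 gives the minimax rates. They are computed under rank conditions that we verify at almost every parameter value.

**Table 1.** Rates with $J$ conditionally independent cost shocks.

| Parameter | Minimax rate | Largest common nuisance error allowing rate $T^{-1/2}$ |
|---|---|---|
| Mean of a normal price coefficient | $T^{-1/2}+\rho_u\rho_z$ | $T^{-1/4}$ |
| Its standard deviation | $T^{-1/2}+\rho_u\rho_z^{J}$ | $T^{-1/(2J+2)}$ |
| Parameter vector of a lognormal coefficient | $T^{-1/2}+\rho_u\rho_z^{J-1}$ | $T^{-1/(2J)}$ |

*Note:* In the first two rows, expected prices are additive in the cost shocks.

For example, take three products and nuisance errors $T^{-1/8}$. The dispersion of tastes can then be estimated at rate $T^{-1/2}$, while no estimator of their mean beats $T^{-1/4}$.

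The first contribution concerns the share inversion. If the product of $r$ residualized shocks is used as an instrument, the bias is a product of $r+1$ nuisance errors. The difficulty is relevance, since in a logit model with an additive first stage this instrument carries no information. We derive a closed form for all multilinear price interactions in the derivative of the inversion. It is a derivative of the $R$-transform of the taste distribution, and it shows that heterogeneity makes interactions of every order up to $J$ relevant. The resulting estimator is asymptotically normal and needs no further nuisance functions.

The second contribution is a set of matching lower bounds. They also show that the gain disappears if independence of the shocks is dropped. The hard instances are exactly sparse in a bounded orthonormal dictionary, so the bounds apply to estimators that exploit sparsity.

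**Literature Review.** High-dimensional BLP models are studied by Gillen et al. (2019), Sawada and Kawaguchi (2020) and H. Jin (2026). Borusyak, Caceres Bravo and Hull (2025) build nonlinear instruments from cost shocks and recenter them using a specification of the shock process. Salanié and Wolak (2022) expand the inversion around the logit model. Our expansion is in prices, and it holds at every order and for any amount of heterogeneity.

Products of demeaned independent instruments are not new. Sun, Liu and Tchetgen Tchetgen (2023) use them to guard against invalid instruments, assuming that the interactions predict the exposure. See also Vansteelandt et al. (2008). Here relevance follows from the demand model, even when the interactions do not predict price at all.

Mackey, Syrgkanis and Zadik (2018) and J. Jin, Mackey and Syrgkanis (2025) obtain higher-order orthogonality in the partially linear model when the treatment noise is non-Gaussian and independent of the controls. The latter paper proves that double machine learning is already optimal for a binary treatment. Our shocks may be binary, and their distributions may depend freely on the controls. Bonhomme et al. (2026) reach any order for finite-dimensional nuisance parameters, using U-statistics and an inverse Jacobian as a further nuisance.

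Our lower bounds use the structure-agnostic formulation of Balakrishnan, Kennedy and Wasserman (2023) and the mixture method of Robins et al. (2009). Gu (2026) and Hu and Simchi-Levi (2026) give sharp refinements for the partially linear model, all quadratic in the nuisance errors. Our bound for the mean coefficient is of that familiar type, as in Cai and Guo (2017). The last two rows of Table 1 are, to our knowledge, new.

**Organization of the Paper.** Section 2 sets out the model. Section 3 constructs the estimator, and Section 4 verifies its rank condition. Section 5 treats LASSO learners, Section 6 gives the lower bounds, and Section 7 concludes. Proofs are in the appendices.

**Notation.** Let $[n]=\{1,\dots,n\}$. For $v\in\mathbb R^J$ and $S\subseteq[J]$, write $v^S=\prod_{k\in S}v_k$. The symbol $\|\cdot\|$ denotes the Euclidean norm, $s_{\min}$ the smallest singular value, and $B^+=(B'B)^{-1}B'$. The operator $\mathbb E_T$ averages over markets, and $\mathbb E_\nu$ integrates over consumers only. An $L^q$ norm of an estimated function integrates over a fresh draw of the controls. Constants $c,C,M>0$ do not depend on $T$.

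## 2 BLP Model with High-Dimensional Controls

There are $J\ge3$ products, with $J$ fixed, and an outside good. The utility of consumer $i$ from product $j$ in market $t$ is
$$
f_{u,j}(x_t)+\alpha_ip_{jt}+\xi_{jt}+\varepsilon_{ijt},
$$
where $\varepsilon_{ijt}$ is a logit error and $x_t\in\mathbb R^{d_x}$ collects all controls in the market. This covers, for instance, store demographics interacted with product indicators. We omit $t$ from now on.

Let $\nu\sim N(0,1)$ and $\theta=(\mu,\sigma)\in\mathbb H:=\mathbb R\times(0,\infty)$. We consider the two specifications used by H. Jin (2026):

- Normal: $\alpha=\mu+\sigma\nu$.
- Lognormal: $\alpha=-\exp(\mu+\sigma\nu)$.

With $\delta=f_u(x)+\xi\in\mathbb R^J$, the shares are $s=f_s(\delta,p,\theta_0)$, where
$$
f_s(\delta,p,\theta)=\mathbb E_\nu\,\pi(\delta+\alpha p),\qquad \pi_j(v)=\frac{e^{v_j}}{1+\sum_ke^{v_k}}.
$$
For each $(p,\theta)$, the map $f_s(\cdot,p,\theta)$ is a bijection from $\mathbb R^J$ onto $\{s:s_j>0,\ \sum_js_j<1\}$ (Berry, 1994). Let $\delta(\theta)$ be the inverse at the observed $(s,p)$, so that $\delta(\theta_0)=\delta$.

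Each product has an observed scalar cost shifter $z_j$. Write
$$
z=f_z(x)+\epsilon,\qquad \mathbb E[\epsilon\mid x]=0.
$$
The law of $(x,z,p,s)$, the dimension $d_x$ and $\theta_0$ may change with $T$.

## 3 Estimation with Interaction Instruments

### 3.1 Higher-Order Orthogonal Estimation of $\theta_0$

Split the markets into a fixed number of folds of comparable size. In each market, evaluate estimators $\hat f_z,\hat f_u$ trained on the other folds. Let $\hat\psi_n(\theta)$ stack the vectors
$$
\big(z-\hat f_z(x)\big)^S\,\big(\delta(\theta)-\hat f_u(x)\big)\in\mathbb R^J,\qquad |S|\ge n. \tag{1}
$$
Sets with one element give moments of the form used by H. Jin (2026). Put $\hat g_n=\mathbb E_T\hat\psi_n$. Let $g_n(\theta)$ be the expectation of the same stack at the true $f_z,f_u$, and let $G_n=\partial_{\theta'}g_n(\theta_0)$.

Fix an order $r\in\{2,\dots,J\}$. The estimator has two steps.

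1. **Preliminary estimator.** Let $\tilde\theta=(\tilde\mu,\tilde\sigma)$ minimize $\|\hat g_1(\theta)\|$ over a parameter set $\Theta$.
2. **Refinement.** In the *joint version*, set $\gamma=\theta$, $\hat m(\gamma)=\hat g_r(\gamma)$ and $G=G_r$. In the *dispersion version*, set $\gamma=\sigma$ and $\hat m(\gamma)=\hat g_r(\tilde\mu,\gamma)$, and let $G$ be the $\sigma$-column of $G_r$. Starting from the preliminary value $\gamma^{(0)}$, compute
$$
\gamma^{(k+1)}=\gamma^{(k)}-\big\{\partial_{\gamma'}\hat m(\gamma^{(k)})\big\}^+\hat m(\gamma^{(k)}),\qquad \check\gamma=\gamma^{(r)}.
$$

If an update is undefined or leaves $\Theta$, keep the preliminary value. The variance estimator is $\hat V=\hat G^+\hat\Omega(\hat G^+)'$, where $\hat G=\partial_{\gamma'}\hat m(\check\gamma)$ and $\hat\Omega=\mathbb E_T\hat\psi_r(\tilde\theta)\hat\psi_r(\tilde\theta)'$.

### 3.2 Theory for the Asymptotic Normality of $\check\gamma$

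**Condition 3.1 (Regularity).**

(i) Markets are i.i.d. and $\mathbb E[\xi\mid x,z]=0$.

(ii) All entries of $p,z,\xi,f_u(x)$ are bounded by $M$.

(iii) $\Theta\subset\mathbb H$ is a fixed compact rectangle containing the ball of radius $c$ around $\theta_0$.

(iv) $\|g_1(\theta)\|\ge c\|\theta-\theta_0\|$ on $\Theta$.

**Condition 3.2 (Independent cost shocks).** $z_1,\dots,z_J$ are independent given $x$.

**Remark 1.** Condition 3.1(iv) plays the role of Conditions 3.3(i) and 3.4(i) of H. Jin (2026). Part (i) conditions on the whole market, as BLP do, whereas he conditions on the product's own variables. Condition 3.2 is the substantive addition. It allows common cost factors as long as the controls capture them.

**Proposition 3.1.** *Under Conditions 3.1 and 3.2, let $\hat f_z,\hat f_u$ be fixed bounded functions, with errors $\Delta_z=f_z-\hat f_z$ and $\Delta_u=f_u-\hat f_u$. Then the expectation of (1) at $\theta_0$ is $\mathbb E[\Delta_z^S\,\Delta_u]$.*

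**Condition 3.3 (Nuisance rates).** In every fold, the entries of $\hat f_z$ and $\hat f_u$ are bounded by $M$, and
$$
\|\hat f_z-f_z\|_{L^{r+1}}=O_p(\rho_z),\qquad \|\hat f_u-f_u\|_{L^{r+1}}=O_p(\rho_u),\qquad \|\hat f_u-\bar f_u\|_{L^2}=o_p(1).
$$
Here $\rho_z\to0$, $\rho_u\le1$, and $\bar f_u$ is a nonrandom function with entries bounded by $M$.

**Condition 3.4 (Rank at order $r$).** One of the following holds.

(a) The joint version is used and $s_{\min}(G)\ge c$.

(b) The dispersion version is used, the specification is normal, and $\|G\|\ge c$. In addition, each $\mathbb E[p_j\mid x,z]$ is a sum over $k$ of functions of $(x,z_k)$.

Let $\bar\psi_n$ stack $\epsilon^S(\delta-\bar f_u(x))$ over $|S|\ge n$. Define $\Omega=\operatorname{Var}(\bar\psi_r)$ and
$$
b_n=T^{-1/2}+\rho_u\rho_z^n.
$$

**Theorem 3.1 (Rate and asymptotic normality).** *Under Conditions 3.1–3.4,*
$$
\tilde\theta-\theta_0=O_p(b_1),\qquad \check\gamma-\gamma_0=O_p(b_r).
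$$
*If also $\sqrt T\rho_u\rho_z^r\to0$ and $s_{\min}(\Omega)\ge c$, then*
$$
\hat V^{-1/2}\sqrt T(\check\gamma-\gamma_0)\overset d\to N(0,I).
$$

**Remark 2.** The choice $\hat f_u=\bar f_u=0$ is allowed, with $\rho_u=1$. Already at $r=2$, the usual rate $\rho_z=o(T^{-1/4})$ then gives valid inference on $\sigma_0$ for an arbitrary bounded $f_u$, which is never estimated. The circular dependence between $\hat f_u$ and $\hat\sigma$ does not arise.

## 4 Relevance of the Interaction Instruments

### 4.1 Interactions in the Share Inversion

Let $H=\operatorname{diag}(\pi)-\pi\pi'$, evaluated at $\delta+\alpha p$, and let $\dot\alpha=\partial_{\theta'}\alpha$ be a row vector. By Lemma A.1, $\partial_{\theta'}\delta(\theta_0)=D(\delta,p,\theta_0)$, where
$$
D(\delta,p,\theta)=-(\mathbb E_\nu H)^{-1}\,\mathbb E_\nu[Hp\,\dot\alpha]. \tag{2}
$$
The blocks of $G_r$ are thus $\mathbb E[\epsilon^SD]$. Define the formal power series
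$$
R(u)=\frac{\mathbb E_\nu[\dot\alpha\,(1+\alpha u)^{-2}]}{\mathbb E_\nu[(1+\alpha u)^{-2}]}=\sum_{n\ge0}c_n(\theta)\,u^n. \tag{3}
$$
The next result is not restricted to the two specifications.

**Proposition 4.1.** *Suppose $\alpha$ and $\dot\alpha$ have finite moments of all orders, and put $\bar s=\pi(\delta)$.*

*(i) Delete from the Taylor series of the row $D_j$ at $p=0$ every monomial divisible by some $p_k^2$. The result agrees, after the same deletion, with*
$$
-p_j\,R\Big(\sum_k\bar s_kp_k\Big).
$$
*In particular, if $j\in S$ and $|S|=n$, the coefficient of $p^S$ is $-(n-1)!\,c_{n-1}(\theta)\,\bar s^{\,S\setminus\{j\}}$.*

*(ii) Suppose the parameter is scalar, $\alpha\le0$, and $\alpha$ and $\dot\alpha$ are bounded. Then infinitely many $c_n$ are nonzero unless $\mathbb E_\nu[\dot\alpha\mid\alpha]$ is constant.*

**Remark 3.** Let $\mathcal C(y)=\mathbb E_\nu(y-\alpha)^{-1}$. Voiculescu's $R$-transform $\mathcal R(w)=\sum_{n\ge1}\kappa_nw^{n-1}$ is defined by $\mathcal R(\mathcal C(y))+1/\mathcal C(y)=y$, and its coefficients are the free cumulants (Nica and Speicher, 2006). Differentiating this identity in $\theta$ and in $y$ gives $(\partial_\theta\mathcal R)(\mathcal C(y))=-\partial_\theta\mathcal C(y)/\mathcal C'(y)$. At $y=-1/u$ the right side is (3).

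A location shift changes only $\kappa_1$, so it creates no interaction between products. By part (ii), for bounded negative price coefficients it is the only bounded perturbation whose interactions stop at a finite order.

### 4.2 Theory for the Rank Condition

Here we fix $f_u$ and the law of $(x,z,\xi,p)$, subject to Condition 3.1(ii), and let $\theta_0$ vary.

**Condition 4.1 (Own-cost pass-through).** For some supply shock $\omega$, the pair $(\xi,\omega)$ is independent of $z$ given $x$. Each $p_j$ is a function of $(z_j,x,\xi,\omega)$ that is strictly increasing in $z_j$, and $\operatorname{Var}(z_j\mid x)>0$ almost surely.

**Remark 4.** Prices may be endogenous and may depend on the controls in any way. No interaction of two or more shocks predicts price under this condition, so any relevance has to come from the share inversion.

**Theorem 4.1 (Relevance).** *Under Conditions 3.2 and 4.1, there is a closed Lebesgue-null subset $\mathcal N$ of $\mathbb H$ such that, for $\theta_0\notin\mathcal N$, the matrix $G_1$ has rank two and the following hold.*

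*(i) In the normal specification, Condition 3.4(b) holds for every $r\le J$, with some $c>0$.*

*(ii) In the lognormal specification, Condition 3.4(a) holds for every $r\le J-1$, with some $c>0$.*

*(iii) In the lognormal specification, let $p^\circ$ be any bounded random price vector. Suppose the entries of $p$ and $p^\circ$ exceed a positive constant. Then (ii) also holds with prices $(1-w)p^\circ+wp$, for all but finitely many $w\in[0,1]$.*

**Remark 5.** In part (iii), $p^\circ$ may be an equilibrium price vector that depends on all shocks and on $\theta_0$. The rank condition therefore holds on an open dense set of pricing rules. We do not claim it for every given model of conduct. Since $G_r$ is continuous in the law of $(\epsilon,\delta,p)$, the rank bounds also carry over to triangular arrays along which that law converges weakly.

**Remark 6.** The coefficient in Proposition 4.1 contains a product of rivals' shares. High-order instruments should therefore be expected to be weak when shares are small, and a moderate $r$ may be preferable in a given sample. On the cost of higher-order orthogonality in general, see Escanciano and Terschuur (2026).

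## 5 LASSO Estimation of Nuisance Parameters $f_z$, $f_u$

### 5.1 Estimation

Let $\|\cdot\|_n$ be the root mean square over a training sample. A LASSO of $Y$ on $x$ minimizes $\|Y-x'\beta\|_n^2+\lambda\|\beta\|_1$, and fitted values are truncated to $[-M,M]$. On each training sample, proceed as follows.

- Step A: Obtain $\hat f_{z,j}$ by a LASSO of $z_j$ on $x$.
- Step B: Let $\bar\theta$ minimize over $\Theta$ the norm of the training-sample average of $\hat\psi_1(\theta)$, computed with this $\hat f_z$ and with $\hat f_u=0$.
- Step C: Obtain $\hat f_{u,j}$ by a LASSO of $\delta_j(\bar\theta)$ on $x$.

No model for price and no joint search over $(\theta,\beta)$ is involved.

### 5.2 Theory for the Convergence Rates

**Condition 5.1 (Approximate sparsity).** With $d_0\ge1$, let $e_T:=\sqrt{d_0\log(d_x\vee T)/T}\to0$.

(i) $\|x\|_\infty\le M$, and $\|x'v\|_{L^{r+1}}\le M\|v\|$ for all $v$.

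(ii) Each entry of $f_z$ and $f_u$ is within $Me_T$ in $L^{r+1}$ of some $x'\beta$ with $\|\beta\|_0\le d_0$.

(iii) For some integers $\ell_T\to\infty$, with probability approaching one, every training sample satisfies $c\|v\|\le\|x'v\|_n\le M\|v\|$ whenever $\|v\|_0\le\ell_Td_0$.

**Theorem 5.1.** *Suppose Conditions 3.1, 3.2 and 5.1 hold, and $\lambda=C\sqrt{\log(d_x\vee T)/T}$ with $C$ large. Then Condition 3.3 holds with $\rho_z=\rho_u=e_T$ and $\bar f_u=f_u$. The rate requirement in Theorem 3.1 becomes*
$$
d_0\log(d_x\vee T)=o\big(T^{r/(r+1)}\big).
$$

**Remark 7.** Condition 4.3(ii) of H. Jin (2026) has $T^{1/2}$ on the right. Part (iii) above is his sparse eigenvalue condition. Parts (i) and (ii) use $r+1$ moments where he uses two.

## 6 Lower Bounds

Let $\zeta_1,\dots,\zeta_N$ be independent and uniform on $\{-1,1\}^J$. Let $x$ list the constant $1$ and all $\zeta_i^S$ with $S\neq\emptyset$. Cost shocks take values in $\{-1,1\}^J$, and $p_j=2+z_j$.

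In the *reference model* $P_*$, the vectors $x,z,\xi$ are independent, $z$ and $\xi$ are uniform on $\{-1,1\}^J$, and $f_u=0$. Theorem 4.1 applies, with a set $\mathcal N$ that does not depend on $N$. The parameter of $P_*$ is any fixed $\theta_*\notin\mathcal N$.

Let $\mathcal P$ contain all models with this law of $x$, support of $z$ and pricing rule that satisfy the following requirements.

- Conditions 3.1 and 3.2 hold.
- Condition 3.4(b) holds with $r=J$ in the normal case, and Condition 3.4(a) holds with $r=J-1$ in the lognormal case.
- Each entry of $f_z$ and $f_u$ is a linear combination of at most $2^J$ controls, with $|f_{z,j}|\le\rho_z$ and $|f_{u,j}|\le\rho_u$.

Thus the learners $\hat f_z=\hat f_u=0$ have errors at most $\rho_z$ and $\rho_u$, even in the supremum norm. Let $\mathcal P'$ be the same class without Condition 3.2. Call $h$ a *lower bound* for a parameter $\gamma$ over a class if every estimator $\hat\gamma$ has $P(\|\hat\gamma-\gamma(P)\|\ge h)\ge1/3$ for some $P$ in the class.

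**Theorem 6.1 (Minimax rates).** *There are a rectangle $\Theta$ and constants $M,c,c_*$, depending only on $J$, $\theta_*$ and the specification, with the following property. Let $T\ge1$, $\rho_z,\rho_u\in(0,1]$ and $\log N\ge1+T(\rho_z^2+\rho_u^2)$. Then:*

*(i) in the normal case, $c_*b_J$ is a lower bound for $\sigma$ over $\mathcal P$;*

*(ii) in the normal case, $c_*b_1$ is a lower bound for $\mu$ over $\mathcal P$;*

*(iii) in the lognormal case, $c_*b_{J-1}$ is a lower bound for $\theta$ over $\mathcal P$;*

*(iv) in both cases, $c_*b_1$ is a lower bound for $\sigma$ over $\mathcal P'$.*

Theorem 3.1 holds along every sequence of models. When $\rho_z\to0$, it therefore attains the rates in (i)–(iii) uniformly, which establishes Table 1.

**Corollary 6.1.** *Let $N\ge T$, $\log N=o(T)$ and $d_0=2^J$. Consider the models satisfying Conditions 3.1, 3.2, 3.4 and 5.1, with $r$ as above and suitable constants. The minimax rates for the normal $\sigma$, the normal $\mu$ and the lognormal $\theta$ are, respectively,*
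$$
T^{-1/2}+\Big(\frac{\log d_x}{T}\Big)^{(J+1)/2},\qquad T^{-1/2}+\frac{\log d_x}{T},\qquad T^{-1/2}+\Big(\frac{\log d_x}{T}\Big)^{J/2}.
$$

**Remark 8.** At these orders $r$, the exponent in Theorem 5.1 cannot be raised as a condition on the product $d_0\log d_x$. We do not determine the sparse minimax rate when $d_0$ grows and $d_x$ is polynomial in $T$.

## 7 Conclusion

Taste heterogeneity makes the BLP inversion depend jointly on the prices of all products. With independent cost shocks, this dependence lets each additional product remove one more order of regularization bias from the random-coefficient parameters, and no estimator can remove more. A common shift of the price coefficient creates no such dependence, and with an additive first stage it remains subject to the $T^{-1/4}$ barrier. These results concern rates. The choice of the order $r$ in finite samples remains open.

## A Appendix: Lemmas

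**Lemma A.1.** *The map $f_s$ and its inverse are smooth, and (2) holds. Under Condition 3.1(ii)–(iii), $\delta(\theta)$ and its first two derivatives are bounded on $\Theta$ by a constant.*

This is the counterpart of Lemma A.4 of H. Jin (2026).

**Lemma A.2.** *Under Conditions 3.1–3.3, for $1\le n\le r$:*

*(i) $\sup_\Theta\|\partial_{\theta'}\hat g_n-\partial_{\theta'}g_n\|=o_p(1)$;*

*(ii) $\hat g_n(\theta_0)=\mathbb E_T\bar\psi_n+o_p(T^{-1/2})+O_p(\rho_u\rho_z^n)$;*

*(iii) under Condition 3.4(b), $\mathbb E_T[(z-\hat f_z)^Sp]=O_p(T^{-1/2}+\rho_z^{r-1})$ for $|S|\ge r$.*

The last lemma is a standard LASSO bound in the manner of Bickel, Ritov and Tsybakov (2009).

**Lemma A.3.** *Let $Y=X\beta+a+\varepsilon\in\mathbb R^n$, with $\|\beta\|_0\le d_0$ and $\|X'\varepsilon/n\|_\infty\le\lambda/4$. Suppose the inequalities in Condition 5.1(iii) hold, with $\ell_T$ large in terms of $c$ and $M$. Put $e=\lambda\sqrt{d_0}$. Then the LASSO error $v=\hat\beta-\beta$ satisfies*
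$$
\|v\|+\|Xv\|_n\le C\big(e+\|a\|_n^2/e\big).
$$

## B Appendix: Proofs of Lemmas and Propositions

**Proof of Proposition 3.1.** We have $\delta(\theta_0)-\hat f_u=\xi+\Delta_u$. The term in $\xi$ has mean zero given $(x,z)$. Condition 3.2 gives $\mathbb E[(z-\hat f_z)^S\mid x]=\Delta_z^S$. ∎

**Proof of Lemma A.1.** All derivatives of $\pi$ are bounded. The coefficient $\alpha$ and its $\theta$-derivatives are dominated, locally in $\theta$, by variables with all moments finite. Hence $f_s$ is smooth, with $\partial_{\delta'}f_s=\mathbb E_\nu H$ and $\partial_{\theta'}f_s=\mathbb E_\nu[Hp\,\dot\alpha]$.

The form $v'Hv$ is the variance of a variable equal to $v_j$ with probability $\pi_j$ and to $0$ with the remaining, positive, probability. So $\mathbb E_\nu H$ is positive definite. The implicit function theorem gives smoothness of the inverse and (2).

Finally, $(\delta,p,\theta_0)$ lies in a fixed compact set, so $s$ lies in a fixed compact subset of the open simplex. The bounds follow by continuity. ∎

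**Proof of Lemma A.2.** Work within one fold and condition on its training sample. Boundedness gives $|(z-\hat f_z)^S-\epsilon^S|\le C\|\Delta_z(x)\|$.

(i) By this inequality and Lemma A.1, replacing $\hat f_z$ by $f_z$ changes $\partial_{\theta'}\hat g_n$ by $O_p(\rho_z)$, uniformly on $\Theta$. What remains is an i.i.d. average of bounded, uniformly Lipschitz functions of $\theta$. Chebyshev's inequality on a finite net gives uniform convergence.

(ii) We have $\mathbb E\bar\psi_n=0$. By Proposition 3.1, the $S$-block of $\hat\psi_n(\theta_0)-\bar\psi_n$ has mean $\mathbb E[\Delta_z^S\Delta_u]$. Keep $n$ factors of $\Delta_z^S$ and bound the others by $2M$. Hölder's inequality shows that this mean is $O_p(\rho_u\rho_z^n)$. The second moment of the block is at most $C(\|\Delta_z\|_{L^2}^2+\|\hat f_u-\bar f_u\|_{L^2}^2)=o_p(1)$. Chebyshev's inequality gives the claim.

(iii) Additivity and Condition 3.2 imply
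$$
\mathbb E[p_j\mid x,z]=\sum_k\mathbb E[p_j\mid x,z_k]-(J-1)\,\mathbb E[p_j\mid x].
$$
Each term is bounded and involves at most one shock. Multiply it by $(z-\hat f_z)^S$ and integrate out the other shocks given $x$. This produces at least $r-1$ factors of $\Delta_z$, so the mean is $O_p(\rho_z^{r-1})$. The sampling error is $O_p(T^{-1/2})$. ∎

**Proof of Lemma A.3.** Optimality of $\hat\beta$ gives
$$
\|Xv\|_n^2\le2\|a\|_n\|Xv\|_n+\tfrac\lambda2\|v\|_1+\lambda\big(2\sqrt{d_0}\|v\|-\|v\|_1\big).
$$
Hence $\|Xv\|_n^2+\lambda\|v\|_1\le Q:=4\|a\|_n^2+4e\|v\|$.

Sort the entries of $v$ by decreasing magnitude into blocks of size $\ell_Td_0$. The Euclidean norms of the blocks after the first sum to at most $\|v\|_1/\sqrt{\ell_Td_0}$. Applying Condition 5.1(iii) to each block,
$$
c\|v\|\le\|Xv\|_n+\frac{(c+M)\|v\|_1}{\sqrt{\ell_Td_0}}\le\sqrt Q+\frac{(c+M)Q}{e\sqrt{\ell_T}}.
$$
Use $\sqrt Q\le2\|a\|_n+c\|v\|/4+4e/c$ and take $\sqrt{\ell_T}\ge16(c+M)/c$. The terms in $\|v\|$ on the right then total at most $c\|v\|/2$. Since $2\|a\|_n\le e+\|a\|_n^2/e$, the bound on $\|v\|$ follows. The bound on $\|Xv\|_n$ follows from $\|Xv\|_n\le\sqrt Q$. ∎

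**Proof of Proposition 4.1.** (i) Derivatives in $p$ pass through $\mathbb E_\nu$ because all moments are finite. Taking Taylor series at $p=0$ and deleting the stated monomials respects sums and products. We may therefore compute in the ring $\mathbb R[p]/(p_1^2,\dots,p_J^2)$.

Put $u=\sum_k\bar s_kp_k$. In this ring $e^{\alpha p_k}=1+\alpha p_k$, so
$$
\pi_j=\frac{\bar s_j(1+\alpha p_j)}{1+\alpha u},\qquad \pi_jp_j=\frac{\bar s_jp_j}{1+\alpha u},\qquad \pi'p=\frac u{1+\alpha u}.
$$
It follows that
$$
(Hp)_j=\pi_jp_j-\pi_j\,\pi'p=\frac{\bar s_j(p_j-u)}{(1+\alpha u)^2}.
$$
The numerator does not depend on the consumer, and the denominator does not depend on $j$. By (3),
$$
\mathbb E_\nu[Hp\,\dot\alpha]=(\mathbb E_\nu H)\,p\,R(u).
$$
The matrix $\mathbb E_\nu H$ is invertible over the ring, since its constant term is positive definite. So (2) reduces to $D=-pR(u)$. The coefficient of $p^S$ in $p_ju^{n-1}$ is $(n-1)!\,\bar s^{\,S\setminus\{j\}}$.

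(ii) The ratio in (3) is now an analytic function on $(-\infty,u_0)$ for some $u_0>0$. For $u\le0$ it is a weighted mean of $\dot\alpha$, and so is bounded. If only finitely many $c_n$ are nonzero, it is a polynomial bounded on a half-line, and hence equals $c_0$. Then $\mathbb E_\nu[(\dot\alpha-c_0)\alpha^n]=0$ for all $n$. Since $\alpha$ is bounded, $\mathbb E_\nu[\dot\alpha\mid\alpha]=c_0$. ∎

## C Appendix: Proofs of Main Theorems

**Proof of Theorem 3.1.**

**Step 1: Preliminary estimator.** Note that $g_1(\theta_0)=0$ and $\Theta$ is convex. Lemma A.2(i) and Condition 3.1(iv) give
$$
(c-o_p(1))\|\tilde\theta-\theta_0\|\le\|\hat g_1(\tilde\theta)-\hat g_1(\theta_0)\|\le2\|\hat g_1(\theta_0)\|. \tag{4}
$$
The right side is $O_p(b_1)$ by Lemma A.2(ii).

**Step 2: The moment at the truth.** We claim that
$$
\hat m(\gamma_0)=\mathbb E_T\bar\psi_r+o_p(T^{-1/2})+O_p(\rho_u\rho_z^r). \tag{5}
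$$
In the joint version this is Lemma A.2(ii). In the dispersion version, $\delta(\tilde\mu,\sigma_0)=\delta(\theta_0)-(\tilde\mu-\mu_0)p$. By Step 1 and Lemma A.2(iii), the extra term is
$$
O_p(b_1)\,O_p(T^{-1/2}+\rho_z^{r-1})=o_p(T^{-1/2})+O_p(\rho_u\rho_z^r).
$$

**Step 3: Iteration.** Put $a_k=\|\gamma^{(k)}-\gamma_0\|$. If $a_k=o_p(1)$, Lemmas A.1 and A.2(i) give $\partial_{\gamma'}\hat m(\gamma^{(k)})=G+o_p(1)$. The second derivatives of $\hat m$ are bounded. Expanding $\hat m(\gamma_0)$ around $\gamma^{(k)}$ yields
$$
\gamma^{(k+1)}-\gamma_0=-(G^++o_p(1))\,\hat m(\gamma_0)+O_p(a_k^2).
$$
By induction, all updates are defined and stay in $\Theta$ with probability approaching one, and $a_k=O_p(b_r+b_1^{2^k})$. Since $b_1^{2^r}\le C(T^{-1}+\rho_u\rho_z^r)$, the last update and (5) give
$$
\check\gamma-\gamma_0=-G^+\mathbb E_T\bar\psi_r+o_p(T^{-1/2})+O_p(\rho_u\rho_z^r).
$$

**Step 4: Normality.** The vector $\bar\psi_r$ is bounded and centered. The eigenvalues of $V=G^+\Omega(G^+)'$ are bounded away from zero and infinity. The Lindeberg theorem gives the stated limit with $V$ in place of $\hat V$.

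Finally, $\mathbb E_T\|\hat\psi_r(\tilde\theta)-\bar\psi_r\|^2=o_p(1)$ by Step 1, Lemma A.1 and Condition 3.3. Hence $\hat\Omega-\Omega=o_p(1)$ and $\hat V-V=o_p(1)$. ∎

**Proof of Theorem 4.1.** Let $\Gamma_n(\theta)=\mathbb E[\epsilon^{[n]}D_1(\delta,p,\theta)]$. When the true parameter is $\theta$, this is a row of $G_r$ for every $r\le n$. In the normal case, let $\Phi(\theta)$ be the $\sigma$-entry of $\Gamma_J(\theta)$. In the lognormal case, let $\Phi(\theta)$ be the determinant with rows $\Gamma_{J-1}(\theta)$ and $\Gamma_J(\theta)$. We take $\mathcal N=\{\Phi=0\}$.

**Step 1: Small prices.** Let $\mathcal F$ be generated by $(x,\xi,\omega)$. Given $\mathcal F$, the vector $\delta$ is fixed, the pairs $(\epsilon_k,p_k)$ are independent, and each $\epsilon_k$ has mean zero. A monomial in $p$ is therefore conditionally orthogonal to $\epsilon^{[n]}$ unless it contains each of $p_1,\dots,p_n$. Among monomials of degree at most $n$, only $p^{[n]}$ does so.

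Taylor's theorem, applied uniformly over the bounded range of $(\delta,p)$, and Proposition 4.1 give
$$
\mathbb E[\epsilon^{[n]}D_1(\delta,\tau p,\theta)]=-B_n\,c_{n-1}(\theta)\,\tau^n+O(\tau^{n+1})\qquad(\tau\downarrow0), \tag{6}
$$
where
$$
B_n=(n-1)!\;\mathbb E\Big[\prod_{k=2}^n\pi_k(\delta)\prod_{k=1}^n\operatorname{Cov}(z_k,p_k\mid\mathcal F)\Big].
$$
Each covariance is positive by Condition 4.1, so $B_n>0$.

**Step 2: $\Phi\not\equiv0$ in the normal case.** Use a superscript $\sigma$ for $\sigma$-entries. Here $\partial_\sigma\alpha=\nu$, and (3) gives, coefficient by coefficient,
$$
R^\sigma(u)=-\frac{2\sigma u}{1+\mu u}+O(\sigma^2).
$$
So $c^\sigma_{J-1}(\theta)\ne0$ for $\mu=-1$ and small $\sigma$. By (2), $D^\sigma(\delta,p,\tau\theta)=\tau^{-1}D^\sigma(\delta,\tau p,\theta)$. Thus (6) gives $\Phi(\tau\theta)\neq0$ for small $\tau$.

**Step 3: $\Phi\not\equiv0$ in the lognormal case.** Let $m_n=\mathbb E_\nu(-\alpha)^n=e^{n\mu+n^2\sigma^2/2}$. Its gradient is $\dot m_n=m_n\,(n,\ n^2\sigma)$, and
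$$
R(u)=-\frac{\sum_{n\ge1}\dot m_nu^{n-1}}{\sum_{n\ge0}(n+1)m_nu^n}.
$$
Set $\mu=0$ and $q=e^{\sigma^2/2}$, and let $\sigma\to\infty$. The coefficient of $u^k$ in the reciprocal of the denominator is a fixed linear combination of products $m_{k_1}\cdots m_{k_l}$ with $\sum k_i=k$. It is therefore $O(q^{k^2})$. Since $i^2+(n-i)^2<n^2$ for $0<i<n$,
$$
c_{n-1}=-q^{n^2}\big(n+o(1),\ \sigma(n^2+o(1))\big).
$$
The determinant with rows $c_{J-2}$ and $c_{J-1}$ equals $q^{(J-1)^2+J^2}\sigma\{J(J-1)+o(1)\}$. Fix $\sigma$ so large that it is nonzero.

By (2), $D(\delta,p,(\log\tau,\sigma))=D(\delta,\tau p,(0,\sigma))$. Thus (6) gives $\Phi(\log\tau,\sigma)\neq0$ for small $\tau$.

**Step 4: Analyticity.** Write $f_s=\int\pi(\delta+a(y)p)\varphi_\theta(y)\,dy$, where $\varphi_\theta$ is the $N(\mu,\sigma^2)$ density and $a(y)$ is $y$ or $-e^y$. Fix $\theta^\circ\in\mathbb H$. On a small complex neighborhood of $\theta^\circ$, the function $\varphi_\theta(y)$ is holomorphic in $\theta$, and both it and its gradient are dominated by a fixed integrable function.

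Since $\pi$ and $H$ are bounded, $\partial_{\theta'}f_s$ and $\partial_{\delta'}f_s$ are holomorphic and bounded there, uniformly in $(\delta,p)$. The second matrix is within $C\int|\varphi_\theta-\varphi_{\theta^\circ}|$ of its value at $\theta^\circ$, and that value is uniformly positive definite over the range of $(\delta,p)$. On a smaller neighborhood, $D$ is therefore holomorphic and uniformly bounded.

Taking expectations, $\Phi$ is real analytic on the connected set $\mathbb H$. The zero set of a nonzero real analytic function on a connected open set is Lebesgue-null (Mityagin, 2020). It is also closed.

**Step 5: Parts (i) and (ii).** Part (ii) and the rank of $G_1$ in the lognormal case are immediate. Under Condition 4.1, $\mathbb E[p_j\mid x,z]$ depends only on $(x,z_j)$, which completes (i). In the normal case, the $\mu$-column of $D$ is $-p$. The $\mu$-entry of $\Gamma_1$ is then negative and that of $\Gamma_J$ is zero, so $G_1$ has rank two.

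**Step 6: Part (iii).** Consider complex prices with real parts in a compact subset of $(0,\infty)$ and imaginary parts at most $\eta$ in absolute value. Since $\alpha<0$, the terms $e^{\delta_k+\alpha p_k}$ are uniformly bounded. There is $A<\infty$ such that their moduli sum to at most $1/2$ when $|\alpha|\ge A$. When $|\alpha|<A$ and $\eta A\le1$, each term has positive real part.

In both cases the logit denominator has real part at least $1/2$. So $H$ is holomorphic in $p$ and bounded, uniformly in $(\alpha,\delta)$. By Cauchy's estimates, $\mathbb E_\nu H$ remains uniformly invertible for small $\eta$. Hence $D$ is holomorphic in $p$ and bounded.

It follows that $\Phi(\theta_0)$, computed with prices $(1-w)p^\circ+wp$, is holomorphic in $w$ on a neighborhood of $[0,1]$. It is nonzero at $w=1$, so it has finitely many zeros in $[0,1]$. ∎

**Proof of Theorem 5.1.** The variables $\epsilon_j$ and $\xi_j$ are bounded and have mean zero given $x$. By Hoeffding's inequality and a union bound, they meet the noise requirement of Lemma A.3 with probability approaching one. By Markov's inequality, the approximation errors are $O_p(e_T)$ in $\|\cdot\|_n$. Truncation cannot increase any error.

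For Step A, Lemma A.3 and Condition 5.1(i)–(ii) give $\hat f_z-f_z=O_p(e_T)$, both in $\|\cdot\|_n$ and in $L^{r+1}$.

For Step B, replacing $\hat f_z$ by $f_z$ changes the sample moment and its derivative by $O_p(e_T)$, uniformly on $\Theta$. After this replacement the moment has expectation $g_1(\theta)$, because $\mathbb E[\epsilon^S\mid x]=0$. The argument for (4) gives $\bar\theta-\theta_0=O_p(e_T)$.

For Step C, Lemma A.1 gives $\delta_j(\bar\theta)=f_{u,j}(x)+\xi_j+O_p(e_T)$, uniformly over markets. Include the last term in the vector $a$ of Lemma A.3 and conclude as in Step A. ∎

**Proof of Theorem 6.1.** Write $\mathbb E_*$ for expectation under $P_*$. Let $\eta>0$ be a small constant, chosen in Step 3, and put $\rho=\eta\rho_z$.

**Step 1: Construction.** Let $\theta=\theta_*+hv$, where $\|v\|=1$ and $0<h\le\eta$. Define the observable vector $U=\delta(\theta)$. Under $P_*$, the pair $(z,U)$ is independent of $x$, and $U=\xi+hDv+O(h^2)$. Hence
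$$
\Sigma(z):=\operatorname{Var}_*(U\mid z)=I+O(h),\qquad d(z):=\mathbb E_*[U\mid z]=\sum_{S\subseteq[J]}d_Sz^S,
$$
where
$$
d_S=\mathbb E_*[z^SU]=h\,\mathbb E_*[z^SD]\,v+O(h^2). \tag{7}
$$
Set $w_\emptyset=1$. For nonempty $S$, set $w_S=\rho^{|S|}$ in parts (i)–(iii) and $w_S=\rho$ in part (iv). Define
$$
K(z,\zeta)=\sum_Sw_Sz^S\zeta^S,\qquad f(\zeta)=\sum_S\frac{d_S}{w_S}\,\zeta^S,
$$
$$
\Lambda_i=K(z,\zeta_i)\Big\{1+\big(f(\zeta_i)-d(z)\big)'\Sigma(z)^{-1}\big(U-d(z)\big)\Big\}.
$$
When $w_S=\rho^{|S|}$, we have $K=\prod_k(1+\rho z_k\zeta_{k})$, where $\zeta_k$ here denotes a coordinate of $\zeta$. This is the kernel of the Boolean noise operator (O'Donnell, 2014), and $f$ is the preimage of $d$ under that operator.

For either choice of weights, averaging over uniform $\zeta$ sends $K$ to $1$ and $Kf$ to $d(z)$. Therefore
$$
\mathbb E_*[\Lambda_i\mid z,U]=1. \tag{8}
$$

**Step 2: Size of the shift.** We choose $v$ and $h\le\eta\rho_u$ so that $\sup\|f\|\le\eta\rho_u$. Below, $c'$ is small and depends on $\eta$.

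(i) Take $v=(0,1)'$. By (7), $\|f\|\le Ch\rho^{-J}$. Take $h=c'\rho_u\rho^J$.

(ii) Take $v=(1,0)'$. Then $U=\xi-hp$ exactly, so $d_S=0$ for $|S|\ge2$ and $\|f\|\le Ch/\rho$. Take $h=c'\rho_u\rho$.

(iii) The model $P_*$ is symmetric in the products, so the rows of $\mathbb E_*[z^{[J]}D]$ coincide. Take $v$ in the kernel of this matrix. Then $\|f\|\le C(h\rho^{1-J}+h^2\rho^{-J})$. Take $h=c'\rho_u\rho^{J-1}$, which makes both terms at most $Cc'\rho_u$.

(iv) Take $v=(0,1)'$. Then $\|f\|\le Ch/\rho$. Take $h=c'\rho_u\rho$.

In every case,
$$
|\Lambda_i-1|\le C\eta(\rho_z+\rho_u), \tag{9}
$$
with $C$ independent of $\eta$.

**Step 3: The alternatives belong to the class.** For small $\eta$, (8) and (9) show that $dP_i=\Lambda_i\,dP_*$ is a probability law. Since $\mathbb E_*[\Lambda_i\mid x,z]=K(z,\zeta_i)$ and $K$ averages to one over $z$, the law of $x$ is unchanged. Given $x$, the vector $z$ has probabilities $2^{-J}K(z,\zeta_i)$. Thus $f_z(x)=\rho\zeta_i$, and Condition 3.2 holds in parts (i)–(iii).

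Next,
$$
\mathbb E_{P_i}[U\mid x,z]=d(z)+\Sigma(z)\Sigma(z)^{-1}\big(f(\zeta_i)-d(z)\big)=f(\zeta_i).
$$
Since $s=f_s(U,p,\theta)$, the law $P_i$ is a BLP model with parameter $\theta$, with $f_u(x)=f(\zeta_i)$, and with bounded demand shock $U-f(\zeta_i)$ of conditional mean zero. Both nuisance functions have the required sparsity and size.

Under $P_i$ or $P_*$, the Jacobian of $g_n$ at any point of $\Theta$ is within $C(\eta+\operatorname{diam}\Theta)$ of the matrix $G_n$ of $P_*$. This follows from (9), $|f_{z,j}|\le\eta$ and Lemma A.1. Take $\Theta$ to be a small square centered at $\theta_*$, and then take $\eta$ small. Theorem 4.1 now gives Condition 3.4 with a uniform constant. Integrating the Jacobian of $g_1$ along segments gives Condition 3.1(iv). Condition 3.1(iii) holds because $h\le\eta$.

**Step 4: Testing.** Under $P_*$, the variables $\Lambda_i$ are independent given $(z,U)$. By (8), $\mathbb E_*\Lambda_i\Lambda_{i'}=1$ for $i\ne i'$. By (9), $\mathbb E_*\Lambda_i^2\le1+\rho_z^2+\rho_u^2$ for small $\eta$. For $\bar P=N^{-1}\sum_iP_i^{\otimes T}$,
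$$
\chi^2(\bar P,P_*^{\otimes T})=\frac{(\mathbb E_*\Lambda_1^2)^T-1}N\le\frac{e^{T(\rho_z^2+\rho_u^2)}}N\le e^{-1}.
$$
The total variation distance is at most $e^{-1/2}/2<1/3$. The target differs by $h$ between $P_*$ and every $P_i$. For any estimator, the probabilities of an error of at least $h/2$ under $P_*^{\otimes T}$ and $\bar P$ therefore sum to more than $2/3$. So $h/2$ is a lower bound.

**Step 5: The parametric term.** Keep the same $v$, and take $K=1$, $f=0$ and $h=\eta T^{-1/2}$ in the formula for $\Lambda_1$. Then $\mathbb E_*[\Lambda_1\mid x,z]=1$ and $|\Lambda_1-1|\le C\eta T^{-1/2}$. The verification in Step 3 applies with $f_z=f_u=0$.

The $\chi^2$ distance between the two samples is at most $e^{C^2\eta^2}-1$, which is below $e^{-1}$ for small $\eta$. So $\eta T^{-1/2}/2$ is also a lower bound. The larger of the two bounds is at least half their sum. ∎

**Proof of Corollary 6.1.** The upper bounds follow from Theorems 3.1 and 5.1. For the lower bounds, apply Theorem 6.1 with $\rho_z^2=\rho_u^2=(\log N-1)/(2T)$. It remains to check Condition 5.1.

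Part (ii) holds with no approximation error. For part (i), $x'v$ is a constant plus a sum of independent centered variables. The $i$th of these is bounded by $2^{J/2}$ times the norm of the $i$th block of $v$, so Hoeffding's inequality gives the moment bound.

For part (iii), $\mathbb E xx'=I$, and the largest entry of the sampling error in the Gram matrix is $O_p(\sqrt{\log d_x/T})$. One may take $\ell_T=\lfloor(T/\log d_x)^{1/4}\rfloor$. ∎
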